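# Geometry-robust stability of Taylor–Hood elements with pressure jumps across cell membranes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cell-by-cell poroelasticity is discretized with a Taylor–Hood pair whose displacement is continuous and whose pressure may jump across the cell membranes. We ask how much inf-sup stability these jumps cost. For the $P_2$–$P_1$ pair in two and three dimensions, and for mesh-fitted membranes that are locally Lipschitz graphs, the cost is at most a factor determined by the shape regularity of the mesh. The number, size, shape and spacing of the cells do not enter, and a cell may be a single element. Mesh conditions are needed only at the outer boundary. The result extends to each fixed higher degree in two dimensions, and in three dimensions under a one-sided resolution condition. It fails for cells that touch along edges. Consequently, under our hypotheses, the parameter-robust preconditioners of Causemann and Kuchta, applied with exact blocks, are also robust in the cell geometry.

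## 1. Introduction

Reconstructions of brain tissue contain hundreds of branched cells separated by narrow gaps. An affordable mesh of such a geometry may have only one element across a gap or a cell process. A solver should therefore be as insensitive to the geometry as it is to the material parameters.

### 1.1. Governing equations

We consider the model of Causemann and Kuchta [7]. A membrane $\Gamma$ divides $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, into cells $\Omega_i$ and extracellular space $\Omega_e$. After a time step and rescaling by a constant shear modulus, the displacement $\mathbf u$, total pressure $p_T$ and fluid pressure $p_F$ satisfy, in $\Omega\setminus\Gamma$,

$$
\begin{aligned}
-\operatorname{div}\epsilon(\mathbf u)+\nabla p_T&=\mathbf f,\\
\operatorname{div}\mathbf u+\lambda^{-1}(p_T-\alpha p_F)&=0,\\
\alpha\lambda^{-1}(p_T-\alpha p_F)-c_0p_F+\operatorname{div}(\kappa\nabla p_F)&=f_F .
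\end{aligned}
$$

Displacement, traction and normal fluid flux are continuous across $\Gamma$, and the flux equals $L_p([p_F]+p_{\rm osm})$. Here $[\cdot]$ is the jump, $\lambda,\alpha,\kappa,L_p>0$ and $c_0\ge0$.

The continuous stability constant in [7] does not depend on $\Gamma$, because $p_T$ ranges over all of $L^2(\Omega)$. For the discrete problem, [7] appeals to the stability of Taylor–Hood elements. However, the discrete pressure has separate values on the two sides of $\Gamma$, so its space is larger than the classical one and changes with the geometry. *Is this pair stable uniformly in the membrane?*

The classical theory [2, 3, 16] covers continuous pressures. The usual extension to several subdomains combines stability on each subdomain with control of the subdomain means [5]. Its bound is proportional to the smallest subdomain inf-sup constant; see Sogn and Takacs [15, Theorem 3.1]. That constant degenerates in thin gaps, and for $P_2$–$P_1$ it is zero on a cell made of one element. Results for unfitted interfaces and boundaries use added stabilization [10, 11] or constrained spaces [6]. Phase-wise continuous pressures are also used with stabilization in multiphase flow [13].

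Nor can the jumps be assumed harmless. Adding elementwise constants to the Taylor–Hood pressure is stable when the velocity degree is at least $d$ [4]. Diening, Storn and Tscherpel [8] showed that it is unstable for quadratic velocities in three dimensions, the setting of the large simulations in [7].

In this paper we prove that the inf-sup constants with and without the membrane satisfy

$$
c\,\beta_h(\emptyset)\le\beta_h(\Gamma)\le\beta_h(\emptyset),\tag{1.1}
$$

where $c$ depends only on shape regularity and the polynomial degree. We assume throughout that each element has a vertex off $\partial\Omega$. For Lipschitz membranes, (1.1) holds in the following cases.

- For $P_2$–$P_1$ with $d=2,3$ (Theorem 3.7), and for every degree with $d=2$ (Theorem 4.2). The only further mesh condition concerns the set $\Gamma\cap\partial\Omega$.
- For every higher degree with $d=3$, if each membrane facet has one neighbor that is resolved in the sense of Section 3.2 (Theorem 4.1).

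We also treat junctions of several cells. The main tool is a velocity at each vertex that is invisible to continuous pressures and measures exactly the pressure jump at that vertex.

Section 2 introduces the discretization and an unstable geometry. Section 3 treats the lowest order and Section 4 the higher degrees. Section 5 applies the results to the preconditioners.

## 2. Discretization of the total pressure formulation

Let $\Omega$ be a bounded connected Lipschitz polytope. Let $\mathcal T$ be a conforming mesh of closed simplices whose ratio of diameter to inradius is at most $\sigma$. Facets are the faces of dimension $d-1$. A vertex, edge or facet is *interior* if it is not contained in $\partial\Omega$. We allow $\Gamma$ to be any union of interior facets, called *membrane facets*.

Fix $s\ge2$. Let $\mathbf V_h^0$ consist of the continuous piecewise $P_s$ vector fields vanishing on $\partial\Omega$. Let $Q_h^\Gamma$ consist of the piecewise $P_{s-1}$ functions that are continuous across all interior facets other than membrane facets. Write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, and $\bar q$ for the mean of $q$. Define

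$$
\|q\|_*=\sup_{0\ne\mathbf v\in\mathbf V_h^0}\frac{(q,\operatorname{div}\mathbf v)}{\|\nabla\mathbf v\|},\qquad
\beta_h(\Gamma)=\inf_{q\in Q_h^\Gamma,\ q\ne\bar q}\frac{\|q\|_*}{\|q-\bar q\|}.
$$

Since $\|\operatorname{div}\mathbf v\|\le\|\nabla\mathbf v\|$ on $\mathbf H^1_0(\Omega)$, we have $\|q\|_*\le\|q-\bar q\|$. Our standing assumption is:

**(M)** Every element has an interior vertex.

This vertex may lie on $\Gamma$. Under (M), the classical Taylor–Hood theorem [2, 3] gives

$$
\beta_h(\emptyset)\ge\beta_0(\Omega,\sigma,s)>0.\tag{2.1}
$$

In the poroelastic problem, the displacement is clamped on $\Gamma_d\subset\partial\Omega$, with $|\Gamma_d|>0$, and the remainder $\Gamma_t$ is traction free. Both parts are unions of facets. Let $\mathbf V_h\supset\mathbf V_h^0$ be the corresponding $P_s$ space. Both pressures lie in $Q_h^\Gamma$, and $p_F$ may carry a homogeneous Dirichlet condition. For $p=(p_T,p_F)$ and $q=(q_T,q_F)$, put

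$$
\begin{aligned}
D(p,q)&=\lambda^{-1}(p_T-\alpha p_F,q_T-\alpha q_F)+c_0(p_F,q_F)+\kappa(\nabla p_F,\nabla q_F)+L_p([p_F],[q_F])_\Gamma,\\
\mathcal A((\mathbf u,p),(\mathbf v,q))&=(\epsilon(\mathbf u),\epsilon(\mathbf v))-(p_T,\operatorname{div}\mathbf v)-(q_T,\operatorname{div}\mathbf u)-D(p,q),
\end{aligned}
$$

with pressure gradients taken elementwise. The preconditioner $\mathcal B$ of [7] is the Riesz map of

$$
\|(\mathbf v,q)\|_X^2=\|\epsilon(\mathbf v)\|^2+\|Pq_T\|^2+D(q,q).\tag{2.2}
$$

Here $Pq_T=q_T$ if $|\Gamma_t|>0$, and $Pq_T=q_T-\bar q_T$ otherwise. In the latter case we take $c_0>0$, so that (2.2) is a norm.

**Example 2.1 (Cells touching along edges).** Let $\Omega=(0,1)^3$, $s=2$ and $\Gamma_d=\partial\Omega$. Cut $\Omega$ by the planes $x_j\in\mathbb Z/n$ and $x_1+x_2+x_3\in\mathbb Z/n$. Each small cube splits into two tetrahedra and one octahedron. Take the open tetrahedra as cells and the octahedra as extracellular space. Mesh each piece by joining its triangular faces to its barycenter. These meshes are uniformly shape regular, and every element has a vertex off $\Gamma\cup\partial\Omega$.

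Around each interior edge $e$ of $\Gamma$, two cells alternate with two octahedra. The four membrane facets at $e$ form two coplanar pairs. Within each pair the areas agree, and the normals $\mathbf n_F$ pointing out of the cells are opposite. The edge midpoint rule is exact for quadratics on a triangle, so

$$
(1_{\Omega_i},\operatorname{div}\mathbf v)=\frac13\sum_{e\text{ interior}}\mathbf v(\operatorname{mid}e)\cdot\sum_{e\subset F\subset\Gamma}|F|\mathbf n_F=0
\qquad\forall\,\mathbf v\in\mathbf V_h^0 .
$$

Thus $\beta_h(\Gamma)=0$. This checkerboard mode is akin to the $P_2$–$P_0$ counterexample in [8].

The preconditioner fails as well. Let $q_T=1_{\Omega_i}-\frac13$, which has mean zero. The Rayleigh quotient $\mathcal A(x,x)/\|x\|_X^2$ is at least $-(1+\lambda)^{-1}$ on $\mathbf V_h\times\operatorname{span}\{(q_T,0)\}$. It is nonpositive on the pressure subspace, which has codimension $\dim\mathbf V_h$. By the min-max principle, $\mathcal{BA}$ has an eigenvalue in $[-(1+\lambda)^{-1},0]$. Its largest eigenvalue is at least one, so

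$$
\operatorname{cond}(\mathcal{BA})\ge1+\lambda .
$$

Hence inserting vertices into elements does not by itself ensure stability. Some hypothesis on $\Gamma$ is needed.

## 3. Geometry independent stability of the lowest-order pair

We first reduce stability to local bounds on the jumps, and then construct velocities that provide these bounds. The lemmas in Sections 3.1–3.3 hold for every $s\ge2$. Constants $c,C>0$ depend only on $\sigma$ and $s$.

### 3.1. Reduction to the jumps

For a vertex $a$, let $\varphi_a$ be its hat function, $\omega_a$ the union of the elements containing it, and $h_a=\operatorname{diam}\omega_a$. Define $\omega_e$ likewise for an edge $e$. Each patch has a bounded number of elements, all of comparable size. Given $q\in Q_h^\Gamma$, set

$$
R_a=h_a^{1-d}\max\{(q,\operatorname{div}\mathbf v):\ \mathbf v\in\mathbf V_h^0,\ \operatorname{supp}\mathbf v\subset\omega_a,\ \|\mathbf v\|_\infty\le1\}.
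$$

We call a quantity attached to a simplex *controlled* if its maximum norm is at most $C\sum_aR_a$. The sum runs over the vertices within a fixed number of element layers of that simplex.

**Lemma 3.1.** *Let $0<\delta\le1$. Suppose that, for all $q\in Q_h^\Gamma$, the function $\delta[q]$ is controlled on every membrane facet. Then $c\,\delta\,\beta_h(\emptyset)\le\beta_h(\Gamma)\le\beta_h(\emptyset)$.*

*Proof.* The upper bound follows from $Q_h^\emptyset\subset Q_h^\Gamma$.

Let $\mathbf v_a$ attain the maximum defining $R_a$, and put $\mathbf v=\sum_ah_aR_a\mathbf v_a$. Then $(q,\operatorname{div}\mathbf v)=\sum_ah_a^dR_a^2$. An inverse estimate and finite overlap give $\|\nabla\mathbf v\|^2\le C\sum_ah_a^dR_a^2$. Hence $\sum_ah_a^dR_a^2\le C\|q\|_*^2$.

Define $q_c\in Q_h^\emptyset$ by averaging the values of $q$ at each Lagrange node. The elements containing a node are connected through facets containing it, so their values there differ by a bounded sum of jumps. With $h_F=\operatorname{diam}F$, this gives

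$$
\|q-q_c\|^2\le C\sum_{F\subset\Gamma}h_F^d\|[q]\|_{L^\infty(F)}^2\le C\delta^{-2}\|q\|_*^2 .
$$

Since $\beta_h(\emptyset)\le1$, we conclude that

$$
\beta_h(\emptyset)\|q-\bar q\|\le\|q_c\|_*+\|q-q_c\|\le\|q\|_*+2\|q-q_c\|\le C\delta^{-1}\|q\|_*.\qquad\square
$$

### 3.2. Edge and facet bubbles

Tangential edge bubbles are the classical tool for Taylor–Hood elements [3, 8, 16]. Let $e=[a,b]$ be an interior edge, and set $g=(b-a)\cdot\nabla q$ elementwise on $\omega_e$. Call $r$ *admissible* if it is continuous and piecewise $P_{s-2}$ on $\omega_e$.

For admissible $r$, the field $\varphi_a\varphi_b\,r\,(b-a)$ belongs to $\mathbf V_h^0$ and has zero normal component on every facet. Elementwise integration by parts therefore gives

$$
\Big|\int_{\omega_e}\varphi_a\varphi_b\,r\,g\Big|\le h_a^dR_a\|r\|_\infty.\tag{3.1}
$$

**Lemma 3.2.** *Let $U$ be a union of elements of $\omega_e$, and let $\gamma=\|g\|_{L^\infty(U)}$. Suppose that an admissible $r$ with $\|r\|_\infty\le C\gamma$ has these properties:*

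- *$g-r$ is controlled on $U$;*
- *on each other element of $\omega_e$, either $r=0$ or $g$ is controlled.*

*Then $g$ is controlled on $U$.*

*Proof.* By equivalence of norms on polynomials,

$$
ch_a^d\gamma^2\le\int_U\varphi_a\varphi_bg^2
=\int_U\varphi_a\varphi_b(g-r)g+\int_{\omega_e}\varphi_a\varphi_b\,rg-\int_{\omega_e\setminus U}\varphi_a\varphi_b\,rg .
$$

By the hypotheses and (3.1), each term on the right is at most $h_a^d\gamma$ times a controlled quantity. $\square$

Call an edge *free* if it is not contained in $\Gamma\cup\partial\Omega$. Call an element *resolved* if its free edges connect all its vertices. An element with a vertex off $\Gamma\cup\partial\Omega$ is resolved. So is an element that meets two different components of $\Gamma\cup\partial\Omega$, as in a gap one element wide between two interior cells.

For a free edge, $g$ is itself admissible, so Lemma 3.2 with $r=g$ controls it. On a resolved element $K$, the free edges contain a spanning tree, whose directions form a uniformly conditioned basis. Hence

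$$
\operatorname{osc}_Kq:=\max_Kq-\min_Kq\quad\text{is controlled on every resolved element.}\tag{3.2}
$$

We shall also use an elementary inequality. The outward unit normals $\mathbf n,\mathbf n'$ of a wedge with opening angle $\theta\in(0,2\pi)$ satisfy $\mathbf n\cdot\mathbf n'=-\cos\theta$. Thus

$$
|A\mathbf n+A'\mathbf n'|^2\ge2AA'(1-\cos\theta)\qquad(A,A'>0).\tag{3.3}
$$

**Lemma 3.3.** *The jump of $q$ on a membrane facet $F$ is controlled in each of the following cases.*

1. *$s\ge d$, and $\operatorname{osc}_Kq$ is controlled on both elements containing $F$.*
2. *$d=3$, $F$ has an interior edge $e$ lying in at most two membrane facets, and $\operatorname{osc}_Kq$ is controlled on all elements of $\omega_e$.*

*Proof.* Choose a vertex $a$ of $F$, with $e=[a,b]$ in case 2. On each element $K$ under consideration, let $\tilde q$ be the constant $q|_K(a)$. Then $q-\tilde q$ is controlled. So is $h_a^{1-d}(\tilde q,\operatorname{div}\mathbf v)$, for every $\mathbf v\in\mathbf V_h^0$ supported on these elements with $\|\mathbf v\|_\infty\le1$. It remains to control the jump $j$ of $\tilde q$ across $F$.

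In case 1, take $\mathbf v=\mathbf n_F\prod_{z\in F}\varphi_z$, with the product over the vertices of $F$. Then $|(\tilde q,\operatorname{div}\mathbf v)|\ge c|F||j|$.

In case 2, if $F$ is the only membrane facet containing $e$, continuity around $e$ gives $j=0$. Otherwise $F$ and a second membrane facet $F'$ divide $\omega_e$ into two wedges, and $\tilde q$ is constant on each. For a unit vector $\boldsymbol\xi$,

$$
(\tilde q,\operatorname{div}(\varphi_a\varphi_b\boldsymbol\xi))=\pm\frac j{12}\,(|F|\mathbf n+|F'|\mathbf n')\cdot\boldsymbol\xi .
$$

Each wedge contains an element, so both opening angles are bounded below in terms of $\sigma$. By (3.3), the vector in parentheses has length at least $ch_a^2$. Choose $\boldsymbol\xi$ parallel to it. $\square$

### 3.3. Velocities that measure a single jump

The preceding lemmas control gradients first and jumps second, so they need resolved elements. We now obtain the jumps directly.

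Let $a$ be an interior vertex. Group the elements of $\omega_a$ into *sectors*, the classes connected through non-membrane facets. A pressure $q\in Q_h^\Gamma$ has one value $q_S(a)$ for each sector $S$. Define

$$
\mathbf N_S=\sum_{K\subset S}\ \sum_{a\in F\subset\partial K}|F|\,\mathbf n_{K,F},
$$

where $\mathbf n_{K,F}$ points out of $K$. Facets inside $S$ cancel, and $\sum_S\mathbf N_S=0$. With two sectors, $\mathbf N_S$ is, up to normalization, the area-weighted vertex normal used in parametric finite element methods [1].

Let $\pi\in P_{s-1}$ be the univariate polynomial determined by

$$
(d-1)\int_0^1t(1-t)^{d-2}\pi(t)w(t)\,dt=w(1)\qquad\forall w\in P_{s-1}.\tag{3.4}
$$

It exists because the left side is an inner product of $\pi$ and $w$. Set $\psi_a=\varphi_a\pi(\varphi_a)$. For $s=2$,

$$
\psi_a=\tfrac12d(d+1)\,\varphi_a\big((d+2)\varphi_a-2\big).
$$

Polynomials in a hat function that reproduce vertex values appear, as pressures, in the analysis of Scott–Vogelius elements [9]. A similar quadratic, with a different coefficient, is used in [8, Remark 2.8] to reduce supports.

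**Lemma 3.4.** *For all $q\in Q_h^\Gamma$ and $\boldsymbol\xi\in\mathbb R^d$,*

$$
(q,\operatorname{div}(\psi_a\boldsymbol\xi))=\boldsymbol\xi\cdot\sum_Sq_S(a)\mathbf N_S.\tag{3.5}
$$

*Proof.* Let $T$ be an $m$-simplex with vertex $a$, and let $u\in P_k(T)$. Let $\hat u(t)$ be the mean of $u(ta+(1-t)y)$ over $y$ in the face opposite $a$. Then $\hat u\in P_k$, $\hat u(1)=u(a)$, and

$$
\int_T\psi_au=m|T|\int_0^1t(1-t)^{m-1}\pi(t)\hat u(t)\,dt .
$$

Apply (3.4) with $w=(1-t)\hat u$ on an element, and with $w=\hat u$ on a facet. This gives

$$
\int_K\psi_au=0\quad(u\in P_{s-2}),\qquad
\int_F\psi_au=|F|u(a)\quad(u\in P_{s-1},\ a\in F).
$$

Now integrate the left side of (3.5) by parts on each element. The volume terms vanish by the first identity. The facets opposite $a$ contribute nothing, and the second identity turns the remaining terms into the right side. $\square$

Accordingly, define

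$$
\delta_a=h_a^{1-d}\min\Big\{\Big|\sum_St_S\mathbf N_S\Big|:\ \max_St_S-\min_St_S=1\Big\},
$$

with $\delta_a=1$ if there is only one sector. For two sectors, $\delta_a=h_a^{1-d}|\mathbf N_S|$.

The function $\psi_a$ is not available at boundary vertices. There we assume:

**(B)** Every element meeting $\Gamma\cap\partial\Omega$ is resolved. If $d=3$, every membrane facet without an interior vertex has an interior edge lying in at most two membrane facets.

This condition is void if $\Gamma\cap\partial\Omega=\emptyset$. Its first part can always be arranged by splitting the elements concerned at their barycenters. Its second part excludes, for instance, a corner of $\Omega$ cut off by a single triangle, through which no quadratic field in $\mathbf V_h^0$ has any flux.

**Theorem 3.5 (Vertex criterion).** *Let $s=2$ and assume (M) and (B). If $\delta_a\ge\delta$ at all interior vertices, where $0<\delta\le1$, then $\beta_h(\Gamma)\ge c\,\delta\,\beta_h(\emptyset)$.*

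*Proof.* By (3.5), at every interior vertex,

$$
\delta\big(\max_Sq_S(a)-\min_Sq_S(a)\big)\le\|\psi_a\|_\infty R_a.\tag{3.6}
$$

Let $F$ be a membrane facet. If all its vertices are interior, (3.6) controls $\delta[q]$ on $F$, because the jump is affine.

If $F$ has both interior and boundary vertices, its two elements are resolved by (B). Then (3.2) controls the oscillation of $[q]$ on $F$, and (3.6) controls one value of $\delta[q]$.

If $F$ has no interior vertex, every element meeting $F$ is resolved. We apply Lemma 3.3, using case 1 for $d=2$ and case 2 for $d=3$.

Lemma 3.1 completes the proof. $\square$

### 3.4. Lipschitz membranes

We call $\Gamma$ a *Lipschitz membrane* if, near each point of $\Gamma\cap\Omega$, it is the graph of a Lipschitz function in suitable Cartesian coordinates. This holds when the cells are Lipschitz domains with disjoint closures. We impose no bound on the slopes of the graphs or on the sizes of the neighborhoods.

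**Lemma 3.6.** *For a Lipschitz membrane, $\delta_a\ge c(\sigma)>0$ at every interior vertex.*

*Proof.* Only vertices $a\in\Gamma$ need attention. Near $a$, the membrane is a cone with apex $a$, and it is a graph. Hence there are exactly two sectors. Moreover, the vertical unit vector $\boldsymbol\nu$ of the graph satisfies $\boldsymbol\nu\cdot\mathbf n_F>0$ on every membrane facet containing $a$, where $\mathbf n_F$ points out of the lower sector $S$.

For $d=2$, both sectors are wedges containing an element, and (3.3) proves the claim.

Let $d=3$ and suppose the claim is false. There is then a sequence of such patches, normalized by $a=0$ and $h_a=1$, with $\mathbf N_S\to0$. Pass to a subsequence along which the combinatorial structure, including the membrane, is fixed, and the vertices and the vectors $\boldsymbol\nu$ converge.

Map the first patch onto the $k$th by the homeomorphism of $\mathbb R^3$ that is linear on the cone over each element. By shape regularity, these maps and their inverses have uniformly bounded gradients. Their limit is therefore bi-Lipschitz. So the limiting configuration is again a conforming patch with two sectors, and it satisfies

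$$
\mathbf N_S=\sum_F|F|\mathbf n_F=0,\qquad\boldsymbol\nu\cdot\mathbf n_F\ge0 .
$$

It follows that $\boldsymbol\nu\cdot\mathbf n_F=0$ for every membrane facet at $a$. Thus the indicator function of the infinite cone over $S$ has zero distributional derivative in direction $\boldsymbol\nu$. This cone and its complement consist of alternating wedges with common axis $\mathbb R\boldsymbol\nu$.

Distinct wedges of one sector meet only on the axis, whereas a sector is connected through facets. The cone over $S$ is therefore a single wedge. But then (3.3) gives $\mathbf N_S\ne0$, a contradiction. $\square$

**Theorem 3.7 (Geometry independent stability).** *Let $s=2$ and $d\in\{2,3\}$. Let $\Gamma$ be a Lipschitz membrane, and assume (M) and (B). Then*

$$
c\,\beta_h(\emptyset)\le\beta_h(\Gamma)\le\beta_h(\emptyset),
$$

*where $c>0$ depends only on $\sigma$.*

*Proof.* Combine Theorem 3.5 and Lemma 3.6. $\square$

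For interior cells, the argument also yields an explicit Fortin operator. Under (M) and for $s=2$, [8, Propositions 2.4 and 2.5] provides a linear projection $\Pi_0:\mathbf W_0^{1,1}(\Omega)\to\mathbf V_h^0$ with two properties. It preserves the divergence tested against $Q_h^\emptyset$. For $1\le p\le\infty$, the norm $\|\nabla\Pi_0\mathbf v\|_{L^p(K)}$ is at most $C$ times the $L^p$ norm of $\nabla\mathbf v$ on two element layers around $K$.

**Corollary 3.8.** *Let $s=2$, assume (M), and let $\Gamma$ be a Lipschitz membrane disjoint from $\partial\Omega$. Choose one sector $S_a$ at each vertex $a\in\Gamma$. Then*

$$
\Pi\mathbf v=\Pi_0\mathbf v+\sum_{a\in\Gamma}\big(\operatorname{div}(\mathbf v-\Pi_0\mathbf v),\varphi_a1_{S_a}\big)\frac{\mathbf N_{S_a}}{|\mathbf N_{S_a}|^2}\,\psi_a
$$

*is a projection onto $\mathbf V_h^0$ that preserves the divergence tested against $Q_h^\Gamma$. It satisfies the same local bound, with three layers in place of two.*

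*Proof.* The space $Q_h^\Gamma$ is spanned by $Q_h^\emptyset$ and the functions $\varphi_a1_{S_a}$. By (3.5), the divergence of $\psi_a\mathbf N_{S_a}/|\mathbf N_{S_a}|^2$ is orthogonal to $Q_h^\emptyset$. Its product with $\varphi_b1_{S_b}$ is one if $b=a$ and zero otherwise. This proves divergence preservation.

The sum vanishes for $\mathbf v\in\mathbf V_h^0$, so $\Pi$ is a projection. By Lemma 3.6, the gradient of the term at $a$ is bounded pointwise by $Ch_a^{-d}\|\nabla(\mathbf v-\Pi_0\mathbf v)\|_{L^1(\omega_a)}$. Hölder's inequality gives the local bound. $\square$

**Remark 3.9 (Junctions).** Theorem 3.5 also applies to cells in direct contact. Suppose the sectors at $a$ belong to Voronoi cells with affinely independent sites $y_S$. Let $L$ be the diameter of the simplex of sites, and $W$ its width within its affine hull.

Given values $t_S$ with oscillation one, there is a vector $\boldsymbol\xi$ with $|\boldsymbol\xi|\le1/W$ and $t_S-t_{S'}=\boldsymbol\xi\cdot(y_{S'}-y_S)$. A facet between $S$ and $S'$ has normal $(y_{S'}-y_S)/|y_{S'}-y_S|$. Hence

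$$
\boldsymbol\xi\cdot\sum_St_S\mathbf N_S=\sum_{a\in F\subset\Gamma}|F|\frac{(t_S-t_{S'})^2}{|y_{S'}-y_S|}\ge\frac{c\,h_a^{d-1}}L ,
$$

and so $\delta_a\ge cW/L$. This covers three cells meeting along an edge and four meeting at a point.

## 4. Stability for higher polynomial degrees

For $s\ge3$, the vertex values no longer determine the jump on a facet. We first show that it is enough to resolve one side of each facet, where the side may change from facet to facet.

**Theorem 4.1 (One-sided resolution).** *Let $s\ge2$ and assume (M). Suppose that every membrane facet belongs to a resolved element. If $d=3$, suppose also that:*

1. *every interior edge lies in at most three membrane facets, or lies only in resolved elements;*
2. *if $s=2$, every membrane facet has an interior edge lying in at most two membrane facets.*

*Then (1.1) holds with $c=c(\sigma,s)$.*

For a Lipschitz membrane and $s\ge3$, both numbered conditions hold automatically. Example 2.1 satisfies every hypothesis except condition 2.

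*Proof.* It suffices to control $g=(b-a)\cdot\nabla q$ on $\omega_e$ for every interior edge $e=[a,b]$. Indeed, by (M), each element has $d$ interior edges meeting at one vertex. All oscillations are then controlled, and Lemmas 3.3 and 3.1 apply.

Free edges, and edges lying only in resolved elements, were treated in Section 3.2. Consider any other interior edge. By (3.2), $g$ is controlled on the resolved elements of $\omega_e$.

If $d=2$, then $\omega_e$ consists of a resolved triangle and one other triangle $U$. Apply Lemma 3.2, with $r$ the polynomial $g|_U$ extended to $\omega_e$.

Let $d=3$. The elements of $\omega_e$ form a ring, which the membrane facets cut into at most three arcs. The trace of $g$ on $e$ is the same for all elements of an arc. This trace is therefore controlled if the arc contains a resolved element. Any two arcs are adjacent across a membrane facet, so at most one arc contains no resolved element. Call it $U_0$, if it exists.

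Call a maximal sequence of consecutive unresolved elements a *run*. No membrane facet separates two elements of a run, so $g$ is continuous on each run. Distinct runs meet only in $e$, and $U_0$ is a run.

First let $U\ne U_0$ be a run, so that the trace of $g|_U$ on $e$ is controlled. For $s=2$, this already controls the constant $g|_U$. For $s\ge3$, let $r$ equal $g|_U$ at the Lagrange nodes of $U\setminus e$, and zero at all other nodes. On $U$, the function $g-r$ has nonzero nodal values only on $e$, so it is controlled. On the other runs, $r=0$. Lemma 3.2 controls $g$ on $U$.

Now $g$ is controlled everywhere outside $U_0$. Extend $g|_{U_0}$ to an admissible $r$, by zero at the remaining nodes if $s\ge3$ and as a constant if $s=2$. Lemma 3.2 then controls $g$ on $U_0$. $\square$

In two dimensions, no resolution is needed away from the outer boundary.

**Theorem 4.2 (All degrees in the plane).** *Let $d=2$ and $s\ge2$. Let $\Gamma$ be a Lipschitz membrane, and assume (M) and (B). Then (1.1) holds with $c=c(\sigma,s)$.*

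*Proof.* By Theorem 3.7, we may take $s\ge3$. As in the preceding proof, it remains to control $g$ for a membrane edge $e=[a,b]$ whose triangles $K=[a,b,z]$ and $K'=[a,b,z']$ are both unresolved.

By (B), the vertices $a$ and $b$ are interior, so all edges of $K$ and $K'$ are interior. Each triangle therefore has a second membrane edge. Exactly two membrane edges meet at each of $a$ and $b$. After relabeling, $[a,z]$ and $[b,z']$ are membrane edges, while $[b,z]$ and $[a,z']$ are free.

The derivatives of $q$ along the two free edges are controlled. Up to controlled polynomials, $q|_K$ thus depends only on $\varphi_a$, and $q|_{K'}$ only on $\varphi_b$. Hence there are univariate $u,\tilde u\in P_{s-2}$ such that $g-u(\varphi_a)$ is controlled on $K$ and $g-\tilde u(\varphi_b)$ is controlled on $K'$. Put

$$
\ell(r)=\int_K\varphi_a\varphi_b\,r\,u(\varphi_a),\qquad
\ell'(r)=\int_{K'}\varphi_a\varphi_b\,r\,\tilde u(\varphi_b).
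$$

By (3.1), $h_a^{-2}(\ell+\ell')(r)$ is controlled for admissible $r$ with $\|r\|_\infty\le1$. In barycentric coordinates, the linear map $(|K|u,|K'|\tilde u)\mapsto\ell+\ell'$ depends only on $s$. It therefore suffices to prove that this map is injective.

Suppose $\ell+\ell'=0$. On $K$, write $\varphi_a=t$ and $\varphi_b=(1-t)y$. Then

$$
\ell(r)=|K|\int_0^1t(1-t)^2u(t)\hat r(t)\,dt,\qquad\hat r(t)=2\int_0^1y\,r\,dy,
$$

where $\hat r\in P_{s-2}$ and $\hat r(1)=r(a)$.

For $w\in P_{s-3}$, the function $r=\varphi_z\,w(\varphi_a)$ vanishes on $K'$ and has $\hat r=\frac13(1-t)w$. Consequently, $\ell(r)=0$ whenever $\hat r(1)=0$. This means that $\ell(r)=m\,r(a)$ for some number $m$. By symmetry, $\ell'(r)=m'r(b)$.

Since $s\ge3$, both $\varphi_a$ and $\varphi_b$ are admissible. Testing with them gives $m=m'=0$. Finally, $\ell(u(\varphi_a))=0$ and $\ell'(\tilde u(\varphi_b))=0$ imply $u=\tilde u=0$. $\square$

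## 5. Discrete preconditioners for the cell-by-cell model

We now return to the poroelastic system, with the blocks of $\mathcal B$ inverted exactly.

**Theorem 5.1 (Parameter and geometry robustness).** *Assume the hypotheses of Theorem 3.7, 4.1 or 4.2. If $|\Gamma_t|>0$, assume also that the mesh size $h$ is below a threshold depending only on $\Omega$, $\Gamma_t$ and $\sigma$. Then*

$$
\operatorname{cond}(\mathcal{BA})\le C_*,\qquad
\|x-x_h\|_X\le C_*\inf_{y_h}\|x-y_h\|_X,
$$

*where $x$ is the weak solution, $x_h$ is the discrete solution, and $y_h$ ranges over the discrete space. The constant $C_*$ depends only on $\Omega$, $\Gamma_t$, $\sigma$ and $s$. In particular, it is independent of $\Gamma$ and of $\lambda,\alpha,\kappa,c_0,L_p$.*

*Proof.* We first show that, for some $\beta\in(0,1]$ with the same dependence,

$$
\beta\|Pq\|\le\sup_{0\ne\mathbf v\in\mathbf V_h}\frac{(q,\operatorname{div}\mathbf v)}{\|\epsilon(\mathbf v)\|}\le\sqrt d\,\|Pq\|\qquad\forall q\in Q_h^\Gamma.\tag{5.1}
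$$

The upper bound follows from $\|\operatorname{div}\mathbf v\|\le\sqrt d\,\|\epsilon(\mathbf v)\|$. By (1.1) and (2.1), the supremum bounds a multiple of $\|q-\bar q\|$. This settles the clamped case.

If $|\Gamma_t|>0$, fix $\mathbf w\in\mathbf H^1(\Omega)$ vanishing on $\Gamma_d$, with $(1,\operatorname{div}\mathbf w)=2$. Its piecewise linear Scott–Zhang interpolant [14] $\mathbf w_h\in\mathbf V_h$ satisfies

$$
\|\nabla\mathbf w_h\|+h^{-1/2}\|\mathbf w-\mathbf w_h\|_{L^2(\partial\Omega)}\le C\|\nabla\mathbf w\| .
$$

Thus $(1,\operatorname{div}\mathbf w_h)\ge1$ for small $h$. The identity

$$
\bar q\,(1,\operatorname{div}\mathbf w_h)=(q,\operatorname{div}\mathbf w_h)-(q-\bar q,\operatorname{div}\mathbf w_h)
$$

then bounds $|\bar q|$ and proves (5.1).

The rest is a standard Schur complement calculation; see [12] for the case $D=0$. In matrix form,

$$
\mathcal A=\begin{pmatrix}A&B^T\\B&-D\end{pmatrix},\qquad
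\mathcal B^{-1}=\operatorname{diag}(A,M+D),
$$

where $M$ represents $\|Pq_T\|^2$. Let $\Sigma=BA^{-1}B^T$ and $\mathcal P=\operatorname{diag}(A,\Sigma+D)$. By (5.1), $\beta^2\mathcal B^{-1}\le\mathcal P\le d\,\mathcal B^{-1}$.

The singular values $t$ of $(\Sigma+D)^{-1/2}BA^{-1/2}$ lie in $[0,1]$. Its singular value decomposition reduces $\mathcal P^{-1/2}\mathcal A\mathcal P^{-1/2}$ to diagonal entries $\pm1$ and blocks

$$
\begin{pmatrix}1&t\\t&t^2-1\end{pmatrix}.
$$

These blocks have determinant $-1$ and trace $t^2$. Their eigenvalues therefore have modulus in $[\zeta^{-1},\zeta]$, where $\zeta=(1+\sqrt5)/2$. Hence the eigenvalues of $\mathcal{BA}$ have modulus in $[\beta^2/\zeta,\,d\zeta]$, and

$$
\operatorname{cond}(\mathcal{BA})\le d\,\zeta^2\beta^{-2}.
$$

The lower eigenvalue bound is a discrete inf-sup bound for $\mathcal A$ in the norm (2.2). On the continuous spaces, $|\mathcal A(x,y)|\le(1+\sqrt d)\|x\|_X\|y\|_X$. Galerkin orthogonality now gives the error estimate, with constant $1+(1+\sqrt d)\zeta\beta^{-2}$. $\square$

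Under the hypotheses of Theorem 3.5, the same proof gives both bounds with $C_*\delta^{-2}$ in place of $C_*$.

## 6. Conclusion

Under the conditions (M) and (B) at the outer boundary, the $P_2$–$P_1$ pressure can be cut along any mesh-fitted Lipschitz membrane at a cost that depends only on shape regularity. Neither the cells nor the gaps need interior mesh vertices. With exact blocks, the preconditioners of [7] then have condition numbers bounded independently of the tissue geometry. Cells that touch along edges can destroy this property, even when every element has a vertex off the membrane and the boundary.

Two three-dimensional questions remain open. We do not know whether one-sided resolution can be dropped for $s\ge3$, or whether Theorem 3.7 extends to all embedded surfaces that are not locally graphs. Our bounds also do not address multigrid approximations of the blocks or jumps in the shear modulus.
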